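# A Sharp Convergence Criterion for Three-term Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider three-term conjugate gradient methods of Beale's type, with descent directions and strong Wolfe line searches, for functions that are bounded below and have Lipschitz gradients. For bounded level sets, Dai and Yuan proved that $\sum\|d_k\|^{-2}=\infty$ implies $\liminf\|g_k\|=0$, provided that the third term obeys two bounds. We prove a quantitative criterion that contains theirs. It allows arbitrary restarts and needs only a weak non-cancellation condition, which holds for all nonnegative coefficients. If the restart intervals are bounded, one of the two bounds can be dropped, and for nonnegative coefficients both can. Under the non-cancellation condition, and for Armijo parameter at most $1/2$, we determine for every restart schedule exactly which growth bounds on $\|d_k\|$ force convergence.

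**Key words:** unconstrained optimization, three-term conjugate gradient method, restart, strong Wolfe line search, Hardy's inequality.

**AMS classification:** 65K05, 90C30.

## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

and with iterations

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1.2}$$

where $g_k=\nabla f(x_k)$ and $d_1=-g_1$. Let $1=t(1)<t(2)<\cdots$ be the restart indices. If $t(p)$ is the last one, put $t(p+1)=\infty$. We call $I_p=\{k:\ t(p)<k\le t(p+1)\}$ the $p$-th *cycle* and $m_p=t(p+1)-t(p)$ its length. The general three-term method is

$$d_k=-g_k+\beta_kd_{k-1}+\gamma_kd_{t(p)},\qquad k\in I_p. \tag{1.3}$$

We write $t$ for $t(p)$ when $k\in I_p$. At $k=t+1$ the last two terms are multiples of the same vector, so we merge them and take $\gamma_{t+1}=0$. A run is said to *converge* if $\liminf\|g_k\|=0$.

Directions of the form (1.3) are due to Beale [1], and Powell [12] supplied practical restart tests. Deng and Li [6] proved convergence for a class of such methods. Dai and Yuan [4] showed that the Beale–Powell algorithm can fail and that a modification of it converges. For two-term methods with descent directions and strong Wolfe steps, Dai, Han, Liu, Sun, Yin and Yuan [3] showed that convergence follows from a growth condition on $\|d_k\|$ alone. Later three-term schemes, such as that of Narushima, Yabe and Ford [11], build sufficient descent into the formula, and then such a conclusion follows directly from Zoutendijk's lemma.

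For (1.3) without sufficient descent, the strongest general result we know is that of Dai and Yuan [5, Theorem 3.1]. It assumes a bounded level set, a Lipschitz gradient, descent, strong Wolfe steps, and the two bounds

$$\|\gamma_kd_t\|\le\sigma_1\|g_k\|, \tag{1.4}$$

$$|\gamma_kg_k^Td_t|\le\sigma_2|\beta_kg_k^Td_{k-1}|. \tag{1.5}$$

It concludes that the method converges if

$$\sum_{k\ge1}\frac{\|g_k\|^s}{\|d_k\|^2}=\infty \tag{1.6}$$

for some $s\in[0,4]$. Their Theorem 3.2 replaces (1.5) by $\sigma_1<1$. These bounds are restrictive. With exact line searches, for instance, (1.5) forces the third term to be orthogonal to $g_k$.

Our main result, Theorem 3.2, contains both theorems. It replaces the two bounds by a condition on cancellation between the last two terms of (1.3). In the setting of [5] it has the following consequences.

* If the cycle lengths are bounded and $\beta_k,\gamma_k\ge0$, then (1.6) alone implies convergence.
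* If the cycle lengths are bounded and the signs are arbitrary, then (1.5) can be dropped and (1.4) can be weakened to $\|\gamma_kd_t\|\le\sigma_1(\|g_k\|+\|d_k\|)$.
* For arbitrary restarts, under the cancellation condition, the part of (1.6) is played by an explicit series $\Phi$ that depends on the restart schedule.

Section 4 shows, for Armijo parameter at most $1/2$, that $\Phi$ is exactly the right series. It also shows that (1.5) can be deleted from the theorem of Dai and Yuan if and only if the cycle lengths are bounded.

The proof rests on an inequality for the angle between $d_k$ and $d_t$. In a nonconvergent run, this angle is controlled by partial sums of a square-summable sequence, and Hardy's inequality then produces $\Phi$.

## 2. Preliminaries

**Assumption 2.1.** *The function $f$ is continuous, and $f\ge f_*>-\infty$ on $\mathcal L=\{x: f(x)\le f(x_1)\}$. It is differentiable near $\mathcal L$, and $\|\nabla f(x)-\nabla f(\tilde x)\|\le L\|x-\tilde x\|$ for $x,\tilde x\in\mathcal L$.*

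We assume that $\mathcal L$ is bounded only where this is stated. Fix $0<\delta<\sigma<1$. An infinite run of (1.2)–(1.3) is *admissible* if Assumption 2.1 holds and, for every $k$, we have $g_k^Td_k<0$ and

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{2.1}$$

In particular $g_k\neq0$, so an admissible run fails to converge exactly when $\inf_k\|g_k\|>0$. Put

$$u_k=\frac{d_k}{\|d_k\|},\qquad \tau_k=-g_k^Tu_k,\qquad y_k=g_{k+1}-g_k,\qquad S_k=\|x_{k+1}-x_k\|.$$

The first lemma is the classical estimate of Wolfe and Zoutendijk [14, 15].

**Lemma 2.2.** *Every admissible run satisfies*

$$(1-\sigma)\tau_k\le u_k^Ty_k\le LS_k,\qquad \sum_{k\ge1}\tau_k^2\le Z:=\frac{L(f(x_1)-f_*)}{\delta(1-\sigma)}. \tag{2.2}$$

**Proof.** The first pair of inequalities follows from (2.1) and the Lipschitz condition. Hence $f(x_k)-f(x_{k+1})\ge\delta S_k\tau_k\ge\delta(1-\sigma)\tau_k^2/L$. Now sum over $k$. □

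For $k\ge2$ define

$$\xi_k=\arcsin\frac{\tau_k}{\|g_k\|},\qquad \zeta_k=\arcsin\frac{|g_k^Tu_{k-1}|}{\|g_k\|},\qquad \varepsilon_k=\xi_k+\zeta_k .$$

By (2.1), $\varepsilon_k\le\frac\pi2(\tau_k+\tau_{k-1})/\|g_k\|$. Therefore

$$\sum_{k=2}^N\varepsilon_k^2\le\frac{\pi^2Z}{\min_{k\le N}\|g_k\|^2}. \tag{2.3}$$

We also use Hardy's inequality [9, Theorem 326].

**Lemma 2.3.** *If $e_i\ge0$, then $\sum_{j\ge1}j^{-2}\big(\sum_{i=1}^je_i\big)^2\le4\sum_{i\ge1}e_i^2$.*

For a nonnegative sequence $A=(A_k)_{k\ge2}$, define

$$\Phi(A)=\sum_p\sum_{j=1}^\infty\frac1{j^2}\max\{A_k^2:\ k\in I_p,\ k\le t(p)+j\}. \tag{2.4}$$

The inner sum runs over all $j\ge1$, even if $I_p$ is finite. Keeping only the term $k=t(p)+j$, or using $\sum_{j\ge i}j^{-2}\ge1/i$, gives respectively

$$\Phi(A)\ge\sum_p\sum_{k\in I_p}\frac{A_k^2}{(k-t(p))^2},\qquad \Phi(A)\ge\sum_p\sup_{k\in I_p}\frac{A_k^2}{k-t(p)}. \tag{2.5}$$

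In particular, if the cycle lengths are bounded, then $\Phi(A)<\infty$ implies $\sum A_k^2<\infty$.

## 3. Convergence of the method (1.3)

Write

$$r_k=\gamma_kd_t,\qquad a_k=\frac{\|g_k\|}{\|g_k\|+\|d_k\|}\in(0,1),\qquad E_k=\sum_{j=t+1}^k\varepsilon_j\quad(k\in I_p).$$

Call step $k$ *opposing* if $\beta_k\gamma_kd_{k-1}^Td_t<0$. Our hypothesis on cancellation is as follows.

**Condition (C).** *There are $\sigma_1\ge1$ and an integer $\nu\ge0$ such that every cycle has at least one of the following properties.*

* (C1) *$\beta_k\ge0$ and $\gamma_k\ge0$ throughout the cycle.*
* (C2) *Every opposing step of the cycle satisfies $\|r_k\|\le\sigma_1\|g_k\|$, apart from at most $\nu$ exceptional ones, which satisfy*

$$\|r_k\|\le\sigma_1(\|g_k\|+\|d_k\|). \tag{3.1}$$

Condition (1.4) implies (C) with $\nu=0$.

Let $\angle(v,w)\in[0,\pi]$ be the angle between two nonzero vectors, and let $\angle_0(v,w)\in[0,\pi/2]$ be the angle between the lines they span. Both satisfy the triangle inequality.

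**Lemma 3.1.** *Consider an admissible run satisfying (C), and put $c_1=6\pi\sigma_1(1+4\pi\sigma_1)^\nu$. Then*

$$a_k\le c_1E_k\qquad\text{for all }k\ge2. \tag{3.2}$$

*In a cycle with property (C1), we also have $\angle(d_k,d_t)\le E_k$ whenever $E_k\le\pi/3$.*

**Proof.** Fix a cycle. Put $\theta_k=\angle_0(d_k,d_t)$, and within this proof let $\theta_t=E_t=0$.

We first study one step $k$ with $\varepsilon_k\le\pi/3$. Since $\angle(g_k,d_k)=\pi/2+\xi_k$, the vectors $g_k$ and $d_k$ are linearly independent. Let

$$v_k=g_k+d_k=\beta_kd_{k-1}+r_k,$$

$$\omega_k=\angle(v_k,d_k),\qquad \chi_k=\angle_0(v_k,d_{k-1}),\qquad \psi_k=\angle_0(v_k,d_t).$$

The components of $v_k$ orthogonal to $d_k$ and to $g_k$ give $\|v_k\|\sin\omega_k=\|g_k\|\cos\xi_k$ and $\|v_k\|\ge\|d_k\|\cos\xi_k$. Since $\cos\xi_k\ge1/2$, we get

$$a_k\le\frac{\|g_k\|}{\|v_k\|}\le2\omega_k,\qquad \|g_k\|+\|d_k\|\le4\|v_k\|. \tag{3.3}$$

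The vector $v_k$ lies between $g_k$ and $d_k$, so $\angle(g_k,v_k)+\omega_k=\pi/2+\xi_k$. Moreover,

$$\angle(g_k,v_k)\ge\angle_0(g_k,d_{k-1})-\chi_k=\pi/2-\zeta_k-\chi_k .$$

Together with $\theta_k\le\psi_k+\omega_k$, this yields

$$\omega_k\le\chi_k+\varepsilon_k,\qquad \max\{\theta_k,\omega_k\}\le\psi_k+\chi_k+\varepsilon_k. \tag{3.4}$$

If the step is not opposing, then

$$\psi_k+\chi_k=\theta_{k-1}. \tag{3.5}$$

This is clear if $\beta_kd_{k-1}$ or $r_k$ vanishes. Otherwise these two vectors make the angle $\theta_{k-1}\le\pi/2$, and $v_k$ lies between them.

For any step, $\psi_k\le\theta_{k-1}+\chi_k$. The component of $v_k$ orthogonal to $d_{k-1}$ is that of $r_k$, so

$$\chi_k\le\frac\pi2\sin\chi_k\le\frac\pi2\,\frac{\|r_k\|}{\|v_k\|}\,\theta_{k-1}. \tag{3.6}$$

Suppose that $\|r_k\|\le\sigma_1\|g_k\|$ and $\theta_{k-1}\le1/(2\pi\sigma_1)$. Then (3.6), (3.3) and (3.4) give

$$\chi_k\le\pi\sigma_1\theta_{k-1}\omega_k\le\tfrac12(\chi_k+\varepsilon_k),$$

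so $\chi_k\le\varepsilon_k$. If instead (3.1) holds, then (3.6) and (3.3) give $\chi_k\le2\pi\sigma_1\theta_{k-1}$. With $\lambda=1+4\pi\sigma_1$, we have shown

$$\max\{\theta_k,\omega_k\}\le\begin{cases}\theta_{k-1}+\varepsilon_k&\text{if the step is not opposing},\\ \theta_{k-1}+3\varepsilon_k&\text{if }\|r_k\|\le\sigma_1\|g_k\|\text{ and }\theta_{k-1}\le1/(2\pi\sigma_1),\\ \lambda\theta_{k-1}+\varepsilon_k&\text{if (3.1) holds.}\end{cases} \tag{3.7}$$

Now let the cycle satisfy (C2), and suppose $E_k\le1/c_1$. Let $\nu_j$ be the number of exceptional steps in the cycle up to and including $j$. Induction with (3.7) gives

$$\max\{\theta_j,\omega_j\}\le3\lambda^{\nu_j}E_j,\qquad t<j\le k.$$

The side conditions hold at each stage, because $\varepsilon_j\le1/c_1<\pi/3$ and $\theta_{j-1}\le3\lambda^\nu/c_1=1/(2\pi\sigma_1)$. By (3.3), $a_k\le6\lambda^\nu E_k\le c_1E_k$.

Next let the cycle satisfy (C1), and suppose $E_k\le\pi/3$. Assume inductively that $\angle(d_{j-1},d_t)\le E_{j-1}$, where $t<j\le k$. Then $d_{j-1}^Td_t>0$. Hence step $j$ is not opposing, and $v_j^Td_t>0$. By (3.4) and (3.5),

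$$\angle(d_j,d_t)\le\psi_j+\omega_j\le\theta_{j-1}+\varepsilon_j\le E_j .$$

This proves the last assertion of the lemma. It also gives $a_k\le2\omega_k\le2E_k$.

In all remaining cases $c_1E_k>1>a_k$. □

Some steps admit a better estimate than (3.2). Fix $\sigma_2>0$ and $\sigma_3\in[0,1)$. Let $K$ be the set of $k\ge2$ at which either $\|r_k\|\le\sigma_3\|g_k\|$, or both (3.1) and (1.5) hold. The set $K$ may be empty. Let $a^N$ be the sequence $(a_k)$ with the terms $k>N$ replaced by zero.

**Theorem 3.2.** *Consider an admissible run satisfying (C), with arbitrary restart indices. There is a constant $c$, depending only on $\sigma_1,\sigma_2,\sigma_3$ and $\nu$, such that for all $N\ge2$,*

$$\min_{k\le N}\|g_k\|^2\le\frac{cZ}{\Phi(a^N)+\sum_{k\in K,\,k\le N}a_k^2}. \tag{3.8}$$

*In particular, the run converges if*

$$\Phi(a)+\sum_{k\in K}a_k^2=\infty. \tag{3.9}$$

**Proof.** Fix $p$. Put $e_i=\varepsilon_{t(p)+i}$ if $t(p)+i$ belongs to $I_p$ and is at most $N$, and put $e_i=0$ otherwise. By Lemma 3.1,

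$$\max\{a^N_k:\ k\in I_p,\ k\le t(p)+j\}\le c_1\sum_{i=1}^je_i .$$

Applying Lemma 2.3 and summing over $p$, we obtain

$$\Phi(a^N)\le4c_1^2\sum_{k=2}^N\varepsilon_k^2. \tag{3.10}$$

For $k\in K$ we follow the argument of [3, 5]. Inequality (3.1) holds at every such $k$, so

$$|\beta_k|\|d_{k-1}\|\le(1+\sigma_1)(\|g_k\|+\|d_k\|).$$

From $\|g_k\|^2=-g_k^Td_k+\beta_kg_k^Td_{k-1}+g_k^Tr_k$, either alternative in the definition of $K$ gives

$$\begin{aligned}(1-\sigma_3)\|g_k\|^2&\le|g_k^Td_k|+(1+\sigma_2)|\beta_kg_k^Td_{k-1}|\\&\le(1+\sigma_1)(1+\sigma_2)\|g_k\|(\|g_k\|+\|d_k\|)\,\varepsilon_k .\end{aligned}$$

Thus $a_k\le c_2\varepsilon_k$, where $c_2=(1+\sigma_1)(1+\sigma_2)/(1-\sigma_3)$. Combining this with (3.10) and (2.3) proves (3.8) with $c=\pi^2(4c_1^2+c_2^2)$. As $N\to\infty$, the denominator in (3.8) increases to the left side of (3.9). Since no $g_k$ vanishes, (3.9) implies convergence. □

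**Corollary 3.3.** *Consider an admissible run with $\mathcal L$ bounded, and let (1.6) hold for some real $s$. The run converges in each of the following cases:*

* (a) *the cycle lengths are bounded, and $\beta_k,\gamma_k\ge0$ for all $k$;*
* (b) *the cycle lengths are bounded, and (3.1) holds for all $k$;*
* (c) *(1.4) holds for all $k$, and either $\sigma_1<1$ or (1.5) holds for all $k$.*

**Proof.** After enlarging $\sigma_1$ if necessary, (C) holds in each case. In (b) take $\nu=\sup m_p$. In (c) the constants can be chosen so that $K$ contains every $k\ge2$.

Suppose the run does not converge. Then $\kappa\le\|g_k\|\le\Gamma$ for some $\kappa,\Gamma>0$. Theorem 3.2, together with (2.5) in cases (a) and (b), gives $\sum a_k^2<\infty$. Since $a_k\ge\kappa/(\kappa+\|d_k\|)$, it follows that $\sum\|d_k\|^{-2}<\infty$. This contradicts (1.6). □

Case (c) consists of Theorems 3.1 and 3.2 of [5]. In cases (a) and (b), (1.5) is not needed, and (a) places no bound on the size of either coefficient.

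The next criterion is stated in terms of the coefficients. Define

$$h_1=1,\qquad h_k=\max\{1,\ |\beta_k|h_{k-1}+|\gamma_k|h_{t(p)}\}\quad(k\in I_p).$$

**Theorem 3.4.** *An admissible run that satisfies (C) and has bounded cycle lengths converges if $\sum h_k^{-2}=\infty$.*

**Proof.** Suppose the run does not converge. As in the preceding proof, $\sum\|d_k\|^{-2}<\infty$; that deduction used only the lower bound on $\|g_k\|$. By (2.2) and the Cauchy–Schwarz inequality, the numbers $z_k=\tau_k/\|d_k\|$ are summable. The inner product of (1.3) with $u_k$ gives

$$(1-z_k)\|d_k\|\le|\beta_k|\|d_{k-1}\|+|\gamma_k|\|d_t\|.$$

Let $\mu_k=\max_{j\le k}\|d_j\|/h_j$. The right side is at most $\mu_{k-1}h_k$, so $\mu_k\le\mu_{k-1}/(1-z_k)$ for large $k$. Hence $(\mu_k)$ is bounded. Then $h_k^{-1}=O(\|d_k\|^{-1})$ is square summable, a contradiction. □

For two-term methods with $\beta_k\ne0$, the hypothesis follows from Dai's condition $\sum_k\prod_{j=2}^k\beta_j^{-2}=\infty$ in [2]. Indeed, if $\sum h_k^{-2}<\infty$, then $h_k=|\beta_k|h_{k-1}$ for all large $k$.

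We now apply Lemma 3.1 to Beale's own coefficients. Powell's algorithm [12] bounds the cycle length and tests for sufficient descent at the steps $k>t+1$. The following theorem covers its version with both coefficients truncated at zero, provided that the first direction of each cycle is a descent direction. The truncation, and the division into long and short steps in the proof, go back to Gilbert and Nocedal [8].

**Theorem 3.5.** *Consider an admissible run with $\mathcal L$ bounded and with bounded cycle lengths. Suppose that*

$$0\le\beta_k\le\frac{|g_k^Ty_{k-1}|}{d_{k-1}^Ty_{k-1}},\qquad 0\le\gamma_k\le\frac{|g_k^Ty_t|}{d_t^Ty_t}.$$

*Suppose also that, for some $c_3>0$, we have $-g_k^Td_k\ge c_3\|g_k\|^2$ whenever $k>t+1$. Then the run converges.*

**Proof.** Suppose that $0<\kappa\le\|g_k\|\le\Gamma$ for all $k$, and put $C=\Gamma L/(1-\sigma)$. By (2.2),

$$\beta_k\|d_{k-1}\|\le \frac{CS_{k-1}}{\tau_{k-1}},\qquad \gamma_k\|d_t\|\le \frac{CS_t}{\tau_t},\qquad \Gamma\le \frac{CS_t}{\tau_t}. \tag{3.11}$$

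Since $\gamma_{t+1}=0$, (2.1) gives $\|g_{t+1}\|^2\le\tau_{t+1}\|d_{t+1}\|+\tau_t(\|d_{t+1}\|+\Gamma)$. Also $\tau_k\to0$ and $\varepsilon_k\to0$. Put $\mu=\kappa^2\min\{c_3,1/2\}$. After discarding finitely many cycles, we have $E_k\le\pi/3$ and

$$(\tau_{t+1}+\tau_t)\|d_{t+1}\|\ge\mu,\qquad \tau_k\|d_k\|\ge\mu\quad(k>t+1). \tag{3.12}$$

Let $\ell=\mu/(9C)$. Call the $p$-th cycle *short* if $S_j\le\ell$ for $t(p)\le j<t(p+1)$, and *long* otherwise. In a short cycle, (3.11) gives

$$\|d_k\|\le\frac{\mu}{3\min\{\tau_{k-1},\tau_t\}}.$$

By (3.12), $\tau_{t+1}\ge2\tau_t$, and $\tau_k\ge3\min\{\tau_{k-1},\tau_t\}$ for $k>t+1$. Hence, throughout a short cycle,

$$\tau_k\ge2\tau_t,\qquad \tau_k\|d_k\|\ge\mu/2. \tag{3.13}$$

It follows from (3.11) that $\beta_k\le2C\ell/\mu<1/2$ for $k>t+1$.

Let $Q$ be the orthogonal projector onto $d_t^\perp$. Then $Qd_k=-Qg_k+\beta_kQd_{k-1}$ and $Qd_t=0$, so $\|Qd_k\|\le2\Gamma$ in a short cycle. The angle $\angle(d_k,d_t)$ is acute by Lemma 3.1. Therefore

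$$\angle(d_k,d_t)\le\frac{\pi\Gamma}{\|d_k\|}\le\frac{2\pi\Gamma}{\mu}\tau_k. \tag{3.14}$$

Put $\eta_P=\sup_{p\ge P}\big(E_{t(p+1)}+4\pi\Gamma\tau_{t(p+1)}/\mu\big)$. Since the cycle lengths are bounded, $\eta_P\to0$. Consider only cycles with index at least $P$. Within any one of them, $\angle(d_k,d_t)\le\eta_P$ by Lemma 3.1. Over any block of consecutive short cycles, the angles $\angle(d_{t(p+1)},d_{t(p)})$ sum to at most $\eta_P$. This follows from (3.14), because $\tau_{t(p)}$ at least doubles across each short cycle.

This doubling and $\tau_k\to0$ also show that there are infinitely many long cycles. Let $B$ be the diameter of $\mathcal L$. Choose an integer $M>2B/\ell$, and then $P$ so large that $(2M+1)\eta_P\le\pi/3$. Let $P'$ be the index of the $M$-th long cycle from $P$ on. The cycles $P,\dots,P'$ consist of $M$ long cycles and at most $M$ blocks of short ones. Hence $\angle(d_k,d_{t(P)})\le\pi/3$ for $t(P)\le k\le t(P'+1)$, and

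$$B\ge u_{t(P)}^T(x_{t(P'+1)}-x_{t(P)})\ge\frac12\sum_{j=t(P)}^{t(P'+1)-1}S_j\ge\frac{M\ell}2>B.$$

This is a contradiction. □

## 4. Sharpness of the conditions

Throughout this section $\delta\le1/2$. All examples use

$$f(x)=\tfrac12x^THx,\qquad H=\operatorname{diag}(1,2),\qquad x_1=(1,1)^T,$$

with exact line searches, which then satisfy (2.1). Building counterexamples by prescribing the directions goes back at least to Powell [13]. See [7, 10] for recent planar constructions.

Put $R_k=\|g_k\|$ and $w_k=g_k/R_k$. The first step gives $g_2\ne0$ and $g_2\perp u_1$. Let $J$ be the quarter turn with $u_1=Jw_2$.

**Lemma 4.1.** *Let $\varphi_k\in(0,\pi/6]$ for $k\ge2$, with $\sum\varphi_k^2<\infty$. Perform exact line searches along*

$$u_k=\cos\varphi_k\,Jw_k-\sin\varphi_k\,w_k,\qquad k\ge2.$$

*Then each $u_k$ is a descent direction, and $u_k=Jw_{k+1}$. Moreover $\inf R_k>0$, and $R_k\le\sqrt2R_j$ for $j\le k$.*

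**Proof.** We have $g_k^Tu_k=-R_k\sin\varphi_k<0$. The vector

$$g_{k+1}=g_k+\frac{R_k\sin\varphi_k}{u_k^THu_k}Hu_k$$

is orthogonal to $u_k$, so it is a multiple of $z=-Ju_k$. Since $|z^THu_k|\le1/2$ and $u_k^THu_k\ge1$,

$$z^Tg_{k+1}\ge R_k(\cos\varphi_k-\tfrac12\sin\varphi_k)>0.$$

Thus $w_{k+1}=z$ and $Jw_{k+1}=u_k$. Finally $2f(x_k)\le R_k^2\le4f(x_k)$, and so

$$f(x_k)\ge f(x_{k+1})=f(x_k)-\frac{R_k^2\sin^2\varphi_k}{2u_k^THu_k}\ge(1-2\sin^2\varphi_k)f(x_k).$$

The product of the factors $1-2\sin^2\varphi_k$ is positive, which gives the remaining assertions. □

Thus $u_k$ is $u_{k-1}$ rotated through $\varphi_k$, always in the same sense. The iterates do not depend on the lengths $\rho_k=\|d_k\|$, which we may still choose.

Within $I_p$, put $\Theta_k=\sum_{j=t+1}^k\varphi_j$ and $\Theta_t=0$. Then $u_t=\cos\Theta_{k-1}\,Jw_k+\sin\Theta_{k-1}\,w_k$. With $b_k=\beta_k\|d_{k-1}\|$ and $q_k=\gamma_k\|d_t\|$, equation (1.3) for $d_k=\rho_ku_k$ becomes

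$$R_k-\rho_k\sin\varphi_k=q_k\sin\Theta_{k-1},\qquad \rho_k\cos\varphi_k=b_k+q_k\cos\Theta_{k-1}. \tag{4.1}$$

One solution, available at every step, is

$$q_k=0,\qquad \rho_k=\frac{R_k}{\sin\varphi_k},\qquad b_k=R_k\cot\varphi_k. \tag{4.2}$$

If $k>t+1$ and $\Theta_k\le\pi/2$, another is

$$b_k=0,\qquad \rho_k=\frac{R_k\cos\Theta_{k-1}}{\sin\Theta_k},\qquad q_k=\frac{R_k\cos\varphi_k}{\sin\Theta_k}. \tag{4.3}$$

Both have nonnegative coefficients. Any choice between them at each step gives an admissible nonconvergent run.

**Theorem 4.2.** *Let $\delta\le1/2$. Fix the restart indices and numbers $D_k\ge1$, and put $A_k=1/D_k$. The following are equivalent.*

* (i) *Every admissible run with these restart indices that satisfies (C) and $\|d_k\|=O(D_k)$ converges.*
* (ii) *$\Phi(A)=\infty$.*

*If (ii) fails, then (i) fails already for nonnegative coefficients and exact line searches on a strongly convex quadratic in two variables.*

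**Proof.** In a nonconvergent run with $\|d_k\|=O(D_k)$, the ratio $a_k/A_k$ is bounded away from zero. Hence (ii) implies (i) by Theorem 3.2.

Conversely, let $\Phi(A)<\infty$. For a given cycle and $j\ge1$, define

$$M_j=\max\{A_k:\ k\in I_p,\ k\le t+j\},\qquad F_j=\sum_{i=1}^j\frac{M_{2i}}i .$$

The sequence $M_j\in(0,1]$ is nondecreasing. At least $j/2$ integers $i$ lie in $[j/2,j]$, and each contributes at least $M_j/j$ to $F_j$. Thus $F_j\ge M_j/2$. Choose the angles so that

$$\Theta_{t+j}=\frac{F_j}{2(1+F_j)},\qquad t+j\in I_p.$$

Then

$$\frac{M_j}6\le\Theta_{t+j}<\frac12<\frac\pi6,\qquad 0<\varphi_{t+j}\le\frac{M_{2j}}{2j}.$$

Summing over all cycles gives $\sum\varphi_k^2\le\Phi(A)<\infty$, so Lemma 4.1 applies. Use (4.2) at the first step of each cycle and (4.3) at the others. In both cases

$$\|d_k\|\le\frac{R_k}{\sin\Theta_k}\le3\pi R_kD_k .$$

Since $R_k$ is bounded above and away from zero, this run violates (i). □

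For example, suppose that there are infinitely many restarts and that only the restart directions $d_{t(p)}$ are known to be bounded. Under (C), this forces convergence if and only if $\sum1/m_p=\infty$. Sufficiency follows from Theorem 3.2 and (2.5). For necessity, take $D_k=1$ at the restart indices and $D_k=2^k$ elsewhere.

**Theorem 4.3.** *Let $\delta\le1/2$, and fix restart indices with $\sup m_p=\infty$, an infinite last cycle being allowed. There is an admissible nonconvergent run on the above quadratic with*

$$\beta_k,\gamma_k\ge0,\qquad \|\gamma_kd_t\|\le\|g_k\|,\qquad \liminf\|d_k\|=0 .$$

*In particular, (1.6) holds for every $s$.*

**Proof.** At all steps not specified below, take $\varphi_k=2^{-k}$ and use (4.2).

Suppose first that all cycles are finite. For $i\ge1$, choose distinct cycles of length at least $N_i=2^{i+1}$. In the first $N_i$ steps of the $i$-th chosen cycle, take $\varphi_k=\pi/(2N_i)$. These angles contribute $\sum_i\pi^2/(4N_i)<\infty$ to $\sum\varphi_k^2$. Use (4.2) at the first $N_i-1$ of these steps and (4.3) at the last, where $\Theta_k=\pi/2$. At that step $q_k=R_k\cos\varphi_k\le R_k$, and $\rho_k=R_k\sin\varphi_k$ tends to zero as $i\to\infty$.

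If the last cycle is infinite, take $\varphi_{t+1}=\pi/6$ with (4.2), and $\varphi_{t+j}=2^{2-j}\pi/6$ with (4.3) for $j\ge2$. For $k\ge t+2$ we then have $\Theta_k=\pi/2-\varphi_k$. Hence $q_k=R_k$ and $\rho_k=2R_k\sin\varphi_k\to0$. □

Together with Corollary 3.3(b), this shows that (1.5) can be deleted from [5, Theorem 3.1] precisely for the schedules with bounded cycle lengths. It also shows that $\sigma_1<1$ in [5, Theorem 3.2] cannot be relaxed to $\sigma_1\le1$.

The last example shows that (C) cannot be omitted, even for cycles of length two.

**Example 4.4.** Let $t(p)=2p-1$ and $0<\eta\le1$. Take $\varphi_{2p}=\eta/(2p)$ for $p\ge1$ and $\varphi_{2p-1}=1/(2p)$ for $p\ge2$. Use (4.2) at even steps. At odd steps $k\ge3$, set $\rho_k=R_k$ and solve (4.1) for $q_k$ and $b_k$. This is possible because $\sin\Theta_{k-1}>0$. The run is admissible and nonconvergent. Nevertheless $a_k=1/2$ for all odd $k$, so (1.6) and (3.9) hold.

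This example also bears on [5, Theorem 3.5]. That theorem asserts convergence under (1.6) when $m_p\le n$ and the tests

$$u_{k-1}^Tu_t\ge-c',\qquad |g_k^Td_t|\le\sigma'|g_t^Td_t| \tag{4.4}$$

are enforced, with $0<c'<1$ and $\sigma'>0$. In our run $m_p=n=2$ and $u_{k-1}^Tu_t>0$. For even $k$ we have $g_k^Td_t=0$. For odd $k$, Lemma 4.1 gives

$$|g_k^Tu_t|=R_k\sin\varphi_{k-1}\le3\eta\,|g_t^Tu_t|.$$

Both tests therefore hold if $3\eta\le\sigma'$, and so that theorem needs an additional hypothesis. Its estimate (3.47) tacitly uses $\beta_k\gamma_k\ge0$.

Either $\beta_k\gamma_k\ge0$ or the two-sided test $|u_{k-1}^Tu_t|\le c'$ repairs it. In both cases $\|g_k+d_k\|^2\ge(1-c')\|r_k\|^2$, so Corollary 3.3(b) applies. The second test in (4.4) is then unnecessary.

## 5. Some discussions

For two-term methods the relevant series is $\sum\|d_k\|^{-2}$. Under Condition (C), Theorems 3.2 and 4.2 identify its three-term counterpart as (2.4). The two series diverge together when the cycle lengths are bounded. For long cycles they need not, because the direction can turn far enough from $d_t$ for the third term to cancel the gradient.

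Theorem 4.2 characterizes the growth bounds that guarantee convergence for the whole class of methods. It does not say that (3.9) is necessary for an individual run to converge. Our examples require $\delta\le1/2$, and our convergence proofs use the strong Wolfe conditions and conclude only that $\liminf\|g_k\|=0$.

With cycles of length one, Theorem 3.5 gives convergence of the nonnegative Hestenes–Stiefel method on bounded level sets under descent and strong Wolfe steps. Sufficient descent was assumed for this method in [8], and it was removed for the nonnegative Polak–Ribière–Polyak method in [3]. The modified algorithm of [4] is the closest precedent for Theorem 3.5; we make no claim about how the hypotheses of the two results compare.
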